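# Identification of Dirichlet autoregressions from the law of a single observation, with an application to cross-sectional inference in Ecology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by ecological surveys that visit many sites only once, we ask how much of a time series model on the simplex is determined by the stationary law of one observation. For a Gaussian autoregression on log-ratios, this law does not even reveal whether there is serial dependence. For the Dirichlet autoregressions of Franchi and Truquet, we show that it can determine the entire model. With one lag and an invertible interaction matrix, it determines all the parameters, up to the permutations of species that leave it invariant. With at least three species and a precision that increases with past diversity, it determines the number of lags and, generically, every coefficient at every lag. This covers Markov models of unknown order, observation-driven models, and models with infinitely many free interaction matrices. For one lag, the cross-sectional Fisher information is positive definite, and the dynamics can be estimated at the parametric rate without observing any transition.

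## 1. Introduction

Relative abundances of species form time series on the simplex. One way to model them is to fit a Gaussian autoregression to log-ratios, as in Brunsdon and Smith (1998). Another is to specify a conditional Dirichlet distribution. See for instance Grunwald et al. (1993) or Zheng and Chen (2017). Franchi and Truquet (2023) introduced a family of the second type, possibly with infinite memory, in which the conditional mean responds to untransformed past abundances and the precision responds to their Shannon entropy. The autoregressive matrices then describe how the species act on each other.

Ecological series are often short. The one analyzed by Franchi and Truquet has 38 points and took 38 years to collect. Sampling many comparable sites once is usually easier, but it gives access only to the law of a single observation $Y_0$. This paper asks whether that law determines the dynamics.

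For log-ratio models it does not. The law $\mathcal N(0,\Sigma)$ is stationary for $X_t=AX_{t-1}+\varepsilon_t$ whenever $\varepsilon_t\sim\mathcal N(0,\Sigma-A\Sigma A^\top)$, so it is compatible with every small matrix $A$. Capitán et al. (2026) describe stochastic Lotka–Volterra systems in which part of the interactions is similarly invisible at stationarity.

Most positive results concern linear first-order dynamics. In the Gaussian case they require sparsity and restrictions on the noise. See Young et al. (2019), Dettling et al. (2023) or Liu (2025). The closest results use non-Gaussian noise with independent coordinates, on graphs with all self-loops. Recke et al. (2026) prove generic identifiability of a VAR(1) model for acyclic graphs, and local identifiability for graphs without isolated vertices. In continuous time, Recke and Hansen (2026) prove generic identifiability up to scale for connected graphs. For nonlinear dynamics, Schwank and Drton (2026) recover the drift of a diffusion when a causal hierarchy and the diffusivity are given, and Dettmer et al. (2016) infer asymmetric Ising couplings from independent samples using mean-field expansions.

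Our results require no graph, and the dynamics are nonlinear with state-dependent noise. For one lag and an invertible matrix, we describe exactly which parameters share a marginal law. Our main contribution concerns memory: the marginal law determines the order of the model and, generically, the whole sequence of interaction matrices, even when this sequence is infinite. We are not aware of an earlier result identifying an infinite memory model from the law of one observation.

The law of $Y_0$ is a Dirichlet mixture, and such mixtures are not identifiable. See Nguyen and Gupta (2026) for finite mixtures and Le et al. (2026) for the general obstruction behind this. We show that the ambiguity cannot affect the part of the mixing law where the precision is largest. Because the precision depends on the entropy, the shape of the support there is described by a sum of log-sum-exp functions, one for each lag. We then separate the terms of this sum. That step resembles the recovery of a neural network from its output, as in Sussmann (1992) and Fefferman (1994).

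Section 2 recalls the model and gives a lemma on Dirichlet mixtures. The identification results are stated in Section 3, and estimation is treated in Section 4. Section 5 concludes, and the proofs are collected in Section 6.

## 2. Dirichlet autoregressions and their marginal law

### 2.1 The model

Let $d\ge2$ and $\mathcal S=\{y\in(0,\infty)^d:\sum_iy_i=1\}$. Its closure $\bar{\mathcal S}$ has vertices $e_1,\dots,e_d$ and centre $o$. For $\alpha\in\mathbb R^d$, we write $y^\alpha=\prod_iy_i^{\alpha_i}$ and call $\alpha_+=\sum_i\alpha_i$ the *level* of $\alpha$. For $\alpha\in(0,\infty)^d$, the Dirichlet density is
$$f_\alpha(y)=\frac{y^{\alpha-\mathbf 1}}{D(\alpha)},\qquad D(\alpha)=\frac{\prod_i\Gamma(\alpha_i)}{\Gamma(\alpha_+)}.$$
It has mean $\alpha/\alpha_+$ and precision $\alpha_+$. We use the analytic diffeomorphism from $\mathbb R^{d-1}\times\mathbb R$ onto $(0,\infty)^d$ given by
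$$\Psi(\mu,\ell)=\frac{e^{\ell}}{1+\sum_je^{\mu_j}}\,(e^{\mu_1},\dots,e^{\mu_{d-1}},1).$$
We also set $h_1(y)=(y_1,\dots,y_{d-1})$ and $h_2(y)=-\sum_iy_i\log y_i$.

A parameter is a sequence $\theta=(A_k,a_k)_{k\ge0}$, where $A_0\in\mathbb R^{d-1}$, the other $A_k$ are square matrices of size $d-1$, the $a_k$ are real, and
$$\|\theta\|=\sum_{k\ge0}(k+1)(|A_k|+|a_k|)<\infty.$$
These sequences form a Banach space $\Theta$. The subspace of those vanishing for $k>p$ is denoted by $\Theta_p$. For a past $x=(x_1,x_2,\dots)\in\Omega=\bar{\mathcal S}^{\mathbb N^*}$, put
$$\zeta_\theta(x)=\Big(A_0+\sum_{k\ge1}A_kh_1(x_k),\ a_0+\sum_{k\ge1}a_kh_2(x_k)\Big),\qquad\alpha_\theta=\Psi\circ\zeta_\theta.$$
In the model, $Y_t$ has conditional density $f_{\alpha_t}$ given its past, where $\alpha_t=\alpha_\theta(Y_{t-1},Y_{t-2},\dots)$.

We use two results of Franchi and Truquet (2023). By their Proposition 3.1, each $\theta\in\Theta$ has a stationary solution, unique in law. By their Lemma 8.4, for each $m$, the law of $(Y_{n+1},\dots,Y_{n+m})$ for the process started from a given past converges in total variation to the stationary one as $n\to\infty$, uniformly in that past.

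Their observation-driven model is $\alpha_t=\Psi(\mu_t,\ell_t)$ with
$$\mu_t=C+Ah_1(Y_{t-1})+B\mu_{t-1},\qquad\ell_t=c+ah_2(Y_{t-1})+b\ell_{t-1},\tag{2.1}$$
where $|b|<1$ and the spectral radius satisfies $\rho(B)<1$. It is the special case $A_0=(I-B)^{-1}C$, $a_0=c/(1-b)$, $A_k=B^{k-1}A$, $a_k=ab^{k-1}$.

### 2.2 The marginal law as a mixture

Let $\pi_\theta$ denote both the stationary law of $Y_0$ and its density, and let $Q_\theta$ be the law of $\alpha_0$. The conditional densities are positive, so the past has full support in $\Omega$. Hence the support of $Q_\theta$ is the compact connected set $K_\theta=\alpha_\theta(\Omega)$. With $\nu_\theta(d\alpha)=Q_\theta(d\alpha)/D(\alpha)$, we have
$$\pi_\theta(y)=\int y^{\alpha-\mathbf 1}\,\nu_\theta(d\alpha).\tag{2.2}$$
This function is positive and analytic on $\mathcal S$.

A mixture of this kind does not determine its mixing measure in general, since $y^\alpha=\sum_iy^{\alpha+e_i}$ on $\mathcal S$. The next lemma limits this ambiguity. We state it for Schwartz distributions because we shall also differentiate (2.2) in $\theta$.

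**Lemma 2.1.** *Let $\nu$ be a compactly supported Schwartz distribution on $\mathbb R^d$ that annihilates $\alpha\mapsto y^\alpha$ for every $y\in\mathcal S$.*

1. *Suppose that $E=(\beta+\mathbb Z^d)\cap\operatorname{supp}\nu$ is not empty. Then $E$ meets at least two levels, and its highest level contains at least $d$ points of $E$. In particular, $E$ has at least three points.*
2. *If $\nu=\nu_1-\nu_2$ with $\nu_1,\nu_2$ compactly supported positive measures, then $\operatorname{supp}\nu_1+\mathbb Z^d=\operatorname{supp}\nu_2+\mathbb Z^d$.*

**Notes.**

1. The lemma is an auxiliary tool. For finite mixtures, the splitting modulo $\mathbb Z^d$ and a similar count of terms are due to Nguyen and Gupta (2026). Shi (2026) obtains a related reduction modulo the integers for compactly supported logistic mixtures.
2. Beta-distributed abundances are one of the ecological motivations for the Dirichlet model. However, if the *stationary* law of a coordinate $Y_{i,0}$ is beta, then $(Y_{i,t})_t$ is i.i.d. Indeed, the law of $Y_{i,0}$ is a beta mixture whose mixing law has compact connected support. By point 2, this support lies in a coset of $\mathbb Z^2$, so it is a single point.

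## 3. Identification of the dynamics

In what follows, primes refer to a second parameter $\theta'$, and permutations of the species act on $\bar{\mathcal S}$ by permuting coordinates.

### 3.1 Models with one lag

For $\theta\in\Theta_1$, we regard $\zeta_\theta$ and $\alpha_\theta$ as functions on $\bar{\mathcal S}$.

**Theorem 3.1.** *Let $d\ge2$ and $\theta,\theta'\in\Theta_1$, with $\det A_1\ne0$. Then $\pi_{\theta'}=\pi_\theta$ if and only if $\zeta_{\theta'}=\zeta_\theta\circ\sigma$ for a permutation $\sigma$ that leaves $\pi_\theta$ invariant. In particular, if the $d$ mean abundances are distinct, then $\pi_{\theta'}=\pi_\theta$ implies $\theta'=\theta$.*

**Notes.**

1. There is no restriction on the size of the interactions, the sign of $a_1$, or the competitor $\theta'\in\Theta_1$. The mean abundances are distinct for almost every $\theta$, because they are analytic in $\theta$ (Lemma 6.2) and can be prescribed freely when $A_1=0$.
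2. The ambiguity does occur. If the conditional mean is proportional to $(e^{sY_{i,t-1}})_i$ with $s\ne0$, then $\pi_\theta$ is exchangeable. This model of self-interaction has the same marginal law as the cyclic model with mean proportional to $(e^{sY_{i-1,t-1}})_i$, indices being taken modulo $d$.

### 3.2 Models with finite or infinite memory

For $p\in\mathbb N^*\cup\{\infty\}$, let $\Theta_p^+$ be the set of $\theta\in\Theta$ such that $a_k>0$ and $\det A_k\ne0$ for all lags $1\le k\le p$, all later coefficients being zero. Let $\Theta^+$ be the union of these sets. Positivity of $a_k$ means that diversity reduces future variability. The model fitted to bird abundances by Franchi and Truquet belongs to this class, with $a_1=1.68$ and $\det A_1\approx8.6$.

Put $\bar h_j=h_j-h_j(o)$ and $\zeta_\theta^*=\zeta_\theta(o,o,\dots)$, so that
$$\zeta_\theta(x)=\zeta^*_\theta+\sum_{k=1}^p\big(A_k\bar h_1(x_k),\,a_k\bar h_2(x_k)\big).\tag{3.1}$$
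To the lag $k$ we attach the simplex $W_k\subset\mathbb R^{d-1}$ with vertices
$$w_{k,i}=a_k^{-1}A_k\bar h_1(e_i),\qquad1\le i\le d.$$
It is nondegenerate and centred at $0$. Its *edges* are the vectors $w_{k,i}-w_{k,j}$, $i\ne j$. We consider two conditions of general position.

**G1.** Edges attached to different lags are never parallel.

**G2.** Three edges with sum zero are always attached to the same lag.

Given an injective map $\tau$ from the lags of $\theta$ into $\mathbb N^*$ and permutations $\sigma=(\sigma_k)$, define $\theta^{\tau,\sigma}$ by
$$\zeta_{\theta^{\tau,\sigma}}(x)=\zeta_\theta(\sigma_1x_{\tau(1)},\sigma_2x_{\tau(2)},\dots).$$
This function has the required form, because $h_1\circ\sigma_k$ is an affine function of $h_1$ and $h_2$ is symmetric. When $\tau$ is a permutation of the lags, we call $\theta^{\tau,\sigma}$ a *relabelling* of $\theta$.

**Theorem 3.2.** *Let $d\ge3$, $\theta\in\Theta_p^+$ and $\theta'\in\Theta_{p'}^+$, with $p,p'\le\infty$. Suppose that $\pi_\theta=\pi_{\theta'}$.*

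1. *We have $p=p'$ and $\zeta_\theta^*=\zeta_{\theta'}^*$.*
2. *Suppose also that $\theta$ satisfies G1–G2, and that either $p<\infty$ or $\theta'$ satisfies G1. Then $\theta'$ is a relabelling of $\theta$.*

For typical parameters, the labels are determined too. Recall that a set is residual if it contains a countable intersection of dense open sets.

**Theorem 3.3.** *Let $d\ge3$.*

1. *(Markov models.) Let $p<\infty$. For Lebesgue-almost every $\theta\in\Theta_p^+$, no other element of $\Theta^+$, of any order, has marginal law $\pi_\theta$.*
2. *(Infinite memory.) The map $\theta\mapsto\pi_\theta$ is injective on a residual subset of the closed cone $\mathcal C=\{\theta\in\Theta:a_k\ge0\text{ for all }k\ge1\}$.*
3. *(Observation-driven models.) In model (2.1) with $a>0$, $0<b<1$ and $\rho(B)<1$, the map $(C,A,B,c,a,b)\mapsto\pi_\theta$ is injective outside a Lebesgue-null set.*

**Note.** Some restriction on vanishing lags is necessary. Moving each lag $k$ to $2k$ produces two interlaced independent copies of the process, and does not change the marginal law.

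## 4. Estimation from cross-sectional data

Suppose that $N$ independent sites follow the same stationary model $\theta_0\in\Theta_1$, and that each is observed once. The data $Z_1,\dots,Z_N$ are then i.i.d. with law $\pi_{\theta_0}$. Let $\hat\theta_N$ maximize $\sum_j\log\pi_\theta(Z_j)$ over a compact subset of $\Theta_1$ containing $\theta_0$ in its interior, and put
$$\mathcal I(\theta)=\int\nabla_\theta\log\pi_\theta\,(\nabla_\theta\log\pi_\theta)^\top\,d\pi_\theta.$$

**Theorem 4.1.** *Let $d\ge2$, and suppose that the matrix $A_1$ of $\theta_0$ is invertible. Then $\mathcal I(\theta_0)$ is finite and positive definite. If moreover no permutation other than the identity preserves $\pi_{\theta_0}$, then*
$$\sqrt N(\hat\theta_N-\theta_0)\Longrightarrow\mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big).$$

**Note.** The perturbation indices that Franchi and Truquet use to interpret the model are smooth functions of $A_1$, so they can also be estimated at rate $\sqrt N$. The theorem gives no numerical lower bound on $\mathcal I(\theta_0)$. In their linear setting, Recke and Hansen (2026) find that large samples are needed, and the same may be true here.

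## 5. Conclusion

In the Dirichlet autoregressions studied here, the law of one observation contains the direction and strength of the interactions between species, the length of the memory, and the lag at which each interaction acts. The proofs use the boundedness of the latent parameter and, for several lags, the entropy in the precision. The conclusions therefore depend on the model being correctly specified.

Several cases remain open. Theorems 3.2 and 3.3 do not cover two species, nonpositive entropy coefficients, or singular matrices. Rates of estimation for several lags, and especially for infinite memory, would also be of interest.

## 6. Proofs of the results

### 6.1 Proof of Lemma 2.1

The function $L(z)=\nu(e^{\langle z,\cdot\rangle})$ is entire on $\mathbb C^d$. The set
$$U=\Big\{y\in\mathbb C^d:\sum_iy_i=1,\ \prod_iy_i\ne0\Big\}$$
is a complex affine space with $d$ distinct hyperplanes removed. It is connected, and for each $i$ it contains a loop along which $y_i$ winds once around $0$ while the other coordinates have winding number zero. Since $L(\log y_1,\dots,\log y_d)$ vanishes on $\mathcal S$, all its analytic continuations in $U$ vanish. Therefore
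$$L(\log y+2\pi\mathrm i n)=0,\qquad y\in\mathcal S,\ n\in\mathbb Z^d.$$

These numbers are the Fourier coefficients of the $\mathbb Z^d$-periodization of $y^\alpha\nu$, which is thus zero. Applying this periodization to $y^{-\alpha}g(\alpha)$, for a test function $g$, gives
$$R_g(y):=\sum_{n\in\mathbb Z^d}\nu\big(g(\cdot-n)\big)\,y^n=0,\qquad y\in\mathcal S.\tag{6.1}$$
The sum is finite, so $R_g$ is a Laurent polynomial.

For point 1, take $g$ supported in a ball around $\beta$ so small that the coefficient of $y^n$ vanishes whenever $\beta+n\notin E$. Each remaining coefficient is a nonzero linear functional of $g$. A real vector space is not a finite union of proper subspaces, so we can make all of them nonzero.

By (6.1), $R_g=(1-\sum_iy_i)R$ for a nonzero Laurent polynomial $R$. Let $R_{\rm low}$ and $R_{\rm high}$ be its homogeneous parts of lowest and highest degree. The corresponding parts of $R_g$ are $R_{\rm low}$ and $-(\sum_iy_i)R_{\rm high}$, which have different degrees. The Newton polytope of a product is the sum of those of the factors. The Newton polytope of the highest part therefore has dimension $d-1$, and so has at least $d$ vertices. This proves point 1.

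For point 2, suppose that $\beta\in\operatorname{supp}\nu_1$ and that $\beta+\mathbb Z^d$ misses $\operatorname{supp}\nu_2$. Take $g\ge0$ with small support and $g(\beta)>0$. Then $R_g$ has nonnegative coefficients, not all zero, contradicting (6.1). The other inclusion is symmetric. ∎

### 6.2 Proof of Theorem 3.1

If $\theta\in\Theta_1$ and $\det A_1\ne0$, then $M_\theta=\alpha_\theta(\mathcal S)$ is a connected analytic hypersurface with closure $K_\theta$, and $\nu_\theta$ has a density with respect to its surface measure. We call such a parameter *curved* if $a_1\ne0$ and *flat* if $a_1=0$. In this subsection, null sets refer to $(d-1)$-dimensional Hausdorff measure. The set $K_\theta\setminus M_\theta$ is null, being a finite union of smooth images of lower-dimensional open faces.

**Lemma 6.1.** *Let $\theta$ be curved and $\theta'\in\Theta_1$.*

1. *If $\theta'$ is curved and $n\in\mathbb Z^d$, then either $M_\theta=M_{\theta'}+n$ or $M_\theta\cap(K_{\theta'}+n)$ is null.*
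2. *Almost every $\beta\in M_\theta$ is the only point of $K_\theta$ in $\beta+\mathbb Z^d$.*
3. *If $\theta'$ is not curved, then $K_\theta\not\subset K_{\theta'}+\mathbb Z^d$.*

*Proof.* By curvature we mean the norm of the second fundamental form. As $\varepsilon=\min_iy_i\to0$, the gradient of $h_2$ at $y$ is $O(|\log\varepsilon|)$, while its second derivative in the direction $e_i-e_j$ is $-1/y_i-1/y_j$. The curvature of the graph of $h_2$ is thus at least a constant times $\varepsilon^{-1}|\log\varepsilon|^{-3}$. Now $M_\theta$ is the image of this graph under
$$(y,s)\mapsto\Psi(A_0+A_1h_1(y),\,a_0+a_1s),$$
which is a diffeomorphism on a neighbourhood of the compact closure of the graph. Hence the curvature of $M_\theta$ tends to infinity at every point of $K_\theta\setminus M_\theta$.

We shall also use the fact that a nonzero analytic function on a connected manifold has a null zero set. Consequently, if two analytic hypersurfaces both contain a non-null set, they coincide near some point of that set.

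For point 1, suppose that the intersection is not null, and put $M'=M_{\theta'}+n$. The set $O$ of points of $M_\theta$ near which $M_\theta$ and $M'$ coincide is then open and nonempty. Let $\beta_j\in O$ converge to $\beta\in M_\theta$. The curvature of $M'$ at $\beta_j$ equals that of $M_\theta$, so it stays bounded. Thus $\beta\in M'$, and $\beta\in O$ by the identity theorem. By connectedness, $M_\theta\subset M'$. The reverse inclusion is symmetric.

Point 2 follows by taking $\theta'=\theta$, since a nonempty bounded set is not a nontrivial translate of itself.

For point 3, the range of $\zeta_{\theta'}$ lies in an affine hyperplane $\Pi$. Hence $K_{\theta'}$ is a compact subset of the analytic hypersurface $\Psi(\Pi)$, whose curvature on $K_{\theta'}$ is at most some $c_1$. The part of $M_\theta$ with curvature greater than $c_1$ is open and nonempty. By the fact above, it meets each $K_{\theta'}+n$ in a null set. ∎

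Suppose now that $\pi_\theta=\pi_{\theta'}$. By (2.2), Lemma 2.1 applies to $\nu=\nu_\theta-\nu_{\theta'}$, and
$$K_\theta+\mathbb Z^d=K_{\theta'}+\mathbb Z^d.\tag{6.2}$$
By Lemma 6.1, either both parameters are curved or neither is. We first show that $\nu=0$ in each case.

**The curved case.** By (6.2) and Lemma 6.1, $M_\theta=M_{\theta'}+n$ for some $n$. Hence, for almost every $\beta\in M_\theta\cup M_{\theta'}$, the coset $\beta+\mathbb Z^d$ meets $K_\theta\cup K_{\theta'}$ in at most two points. By Lemma 2.1, such a $\beta$ is not in $\operatorname{supp}\nu$. So $\operatorname{supp}\nu$ is null, and absolute continuity gives $\nu=0$.

**The flat case.** Here $K_\theta$ is a non-null subset of the level $e^{a_0}$. If $A_1'$ were singular, $K_{\theta'}$ would meet every level in a null set, contrary to (6.2). Thus $\theta'$ is flat too, and $m=e^{a_0'}-e^{a_0}$ is an integer. By symmetry, assume that $m\ge0$. Then
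$$\nu_{\theta'}=\sum_{n\in\mathbb N^d,\ n_+=m}\binom mn\,\nu_\theta*\delta_n.\tag{6.3}$$
Indeed, by the multinomial formula the difference of the two sides annihilates every $y^\alpha$. It is carried by a single level, so it vanishes by Lemma 2.1. It remains to exclude $m\ge1$.

The map $\alpha_\theta$ extends to an analytic diffeomorphism from the hyperplane $\{\sum_iy_i=1\}$ onto the positive part of its level. The density $q$ of $\nu_\theta$ on this level vanishes outside $K_\theta$. On $M_\theta$, it equals $\pi_\theta\circ\alpha_\theta^{-1}$ times a function that is positive and analytic near $K_\theta$. The density $q'$ of $\nu_{\theta'}$ has the same description.

Suppose that $m\ge1$. The sets $M_\theta+n$ appearing in (6.3) are distinct open subsets of the connected set $M_{\theta'}$. One of them, say $M_\theta+n_1$, therefore has a boundary point $\beta\in M_{\theta'}$.

Choose an analytic arc $\gamma$ in this level with $\gamma(0)=\beta$ and $\gamma(t)\in M_\theta+n_1$ for small $t>0$. We also require that, whenever $\beta\in K_\theta+n$, no coordinate of $\alpha_\theta^{-1}(\gamma(t)-n)$ vanish identically. A short segment towards a generic interior point, in the chart $\alpha_\theta^{-1}(\cdot-n_1)$, has these properties. For small $t>0$, the arc stays inside $M_\theta+n$ or outside $K_\theta+n$, for each $n$. By continuity, (6.3) gives
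$$q'(\gamma(t))=\sum_n\binom mn\,q(\gamma(t)-n).$$
The left side and the terms with $\beta\in M_\theta+n$ extend analytically across $t=0$. So does the sum of the other nonzero terms, which include the term $n_1$. This sum is positive, so it is equivalent to $c_2t^r$ for some $c_2>0$ and $r\in\mathbb N$.

Each of these other terms is comparable to $\pi_\theta(y(t))$, where $y(t)$ is an analytic arc with $y(0)\in\bar{\mathcal S}\setminus\mathcal S$. We have $y_i(t)\asymp t^{j_i}$, where some of the integers $j_i$ are zero and some are positive. By (2.2),
$$t^{-r}\pi_\theta(y(t))\asymp\int t^{\langle j,\alpha-\mathbf 1\rangle-r}\,Q_\theta(d\alpha).$$
The vector $j$ is not proportional to $\mathbf 1$, so the exponent has no atom under $Q_\theta$. As $t\to0$, the integral tends to infinity if the exponent is negative with positive probability, and to zero otherwise. A finite sum of such positive terms cannot tend to $c_2$. Hence $m=0$ and $\nu=0$.

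**End of the proof.** We now have $Q_\theta=Q_{\theta'}$, so $\zeta_\theta(\bar{\mathcal S})=\zeta_{\theta'}(\bar{\mathcal S})$. The first components of $\zeta_\theta$ and $\zeta_{\theta'}$ are affine bijections from $\bar{\mathcal S}$ onto the same simplex, so they differ by a permutation $\sigma$. The common range is a graph over this simplex, whence $\zeta_{\theta'}=\zeta_\theta\circ\sigma$. For $Y\sim\pi_\theta$, the variables $\zeta_\theta(Y)$ and $\zeta_\theta(\sigma Y)$ then have the same law. Since $\zeta_\theta$ is injective, $\sigma$ preserves $\pi_\theta$.

Conversely, if $\zeta_{\theta'}=\zeta_\theta\circ\sigma$ and $\sigma$ preserves $\pi_\theta$, then $\pi_\theta$ is invariant for the Markov kernel of $\theta'$. It equals $\pi_{\theta'}$ by uniqueness. ∎

### 6.3 Proof of Theorem 3.2

**Step 1: the mixing laws agree near the highest precision.** We have $\bar h_2\le0$, with equality only at $o$. By (3.1), the level attains its maximum on $K_\theta$ only at $\alpha^*=\Psi(\zeta_\theta^*)$. Define $\alpha'^*$ likewise, and assume for this step that $\alpha_+^*\ge\alpha_+'^*$.

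The set $K_\theta\cup K_{\theta'}$ has at most two points of level $\alpha_+^*$ and none above it. Since $d\ge3$, Lemma 2.1 shows that $\alpha^*\notin\operatorname{supp}(\nu_\theta-\nu_{\theta'})$. Thus $Q_\theta$ and $Q_{\theta'}$ agree near $\alpha^*$. In particular $\alpha^*\in K_{\theta'}$, so $\alpha'^*=\alpha^*$. By compactness, there is $\varepsilon_0>0$ such that
$$Q_\theta=Q_{\theta'}\quad\text{on }\{\alpha:\log\alpha_+>\log\alpha_+^*-\varepsilon_0\}.\tag{6.4}$$

**Step 2: the order.** By (6.4), for $\varepsilon<\varepsilon_0$ the probability
$$\mathbb P\Big(-\sum_ka_k\bar h_2(Y_{-k})<\varepsilon\Big)$$
is the same as its counterpart for $\theta'$. We have $-\bar h_2(y)\asymp|y-o|^2$. For each $m$, the density of $(Y_{-1},\dots,Y_{-m})$ is bounded above and away from zero near $(o,\dots,o)$, because the conditional densities are. The probability is therefore of exact order $\varepsilon^{p(d-1)/2}$ if $p<\infty$, and is $O(\varepsilon^m)$ for every $m$ if $p=\infty$. Hence $p=p'$, which completes point 1.

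**Step 3: the support function.** For $u\in\mathbb R^{d-1}$, put
$$F(u)=\max\{\langle u,\mu\rangle+\ell:(\mu,\ell)\in\zeta_\theta(\Omega)-\zeta_\theta^*\}.$$
We have $A_k\bar h_1(y)=a_k\sum_iy_iw_{k,i}$, and the Gibbs variational formula reads
$$\max_{y\in\bar{\mathcal S}}\Big(\sum_iy_is_i+\bar h_2(y)\Big)=\log\Big(\frac1d\sum_ie^{s_i}\Big).$$
Maximizing separately over each lag gives
$$F(u)=\sum_ka_k\Lambda_k(u),\qquad\Lambda_k(u)=\log\Big(\frac1d\sum_ie^{\langle u,w_{k,i}\rangle}\Big).$$
Note that $\sum_ka_k(1+\max_i|w_{k,i}|)<\infty$. For small $u$, the maximum defining $F$ is attained where $\ell>-\varepsilon_0$. By (6.4), $F$ agrees near $0$ with the function $F'$ attached to $\theta'$.

The simplices $W_k$ may be unbounded, so $F$ need not be analytic at $0$. We continue it along rays instead. Let $s_1,\dots,s_d$ be real with maximum $0$, and let $t$ lie in the sector
$$|\operatorname{Im}t|<\frac{\pi}{4\log(2d)}\operatorname{Re}t.$$
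Each number $e^{ts_i}$ has either modulus at most $1/(2d)$ or argument in $[-\pi/4,\pi/4]$, and one of them equals $1$. Their sum has real part at least $1/2$ and modulus at most $d$. Its logarithm is thus holomorphic in the sector, with a bound depending only on $d$. It follows that, for every $v$,
$$F(tv)-t\sum_ka_k\max_i\langle v,w_{k,i}\rangle$$
extends to the sector as a uniformly convergent series of holomorphic functions. So $F(tv)$ and $F'(tv)$ are analytic in $t>0$, and $F=F'$ everywhere.

**Step 4: the edges.** Let $r$ be an edge of a simplex $W$ of either model. The vectors $v\in r^\perp$ such that $\langle v,\cdot\rangle$ is maximal on $W$ exactly along this edge form a nonempty open subset of $r^\perp$. By avoiding countably many proper subspaces, choose such a $v$ that is orthogonal to no edge of either model, except those parallel to $r$.

On every simplex of the two models, $\langle v,\cdot\rangle$ is then maximal either at a single vertex or along an edge parallel to $r$. Let $I$ and $I'$ be the sets of lags of $\theta$ and $\theta'$ for which the second case occurs. For $k\in I$, let $r_k$ be that edge and put $\eta_k=|\langle r,r_k\rangle|/2>0$. Define $\eta_l'$ for $l\in I'$ in the same way.

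For real $s$, as $t\to+\infty$,
$$\Lambda_k(tv+sr)+\Lambda_k(tv-sr)-2\Lambda_k(tv)$$
tends to $2\log\cosh(s\eta_k)$ if $k\in I$, and to $0$ otherwise. Its modulus is at most $2|s||r|\max_i|w_{k,i}|$. Since $F=F'$, dominated convergence gives
$$\sum_{k\in I}a_k\log\cosh(s\eta_k)=\sum_{l\in I'}a_l'\log\cosh(s\eta_l').\tag{6.5}$$
One of $I,I'$ is nonempty, so both are. By G1, $I$ is a singleton $\{k\}$. Letting $s\to\infty$ and using $\log\cosh z=|z|-\log2+\log(1+e^{-2|z|})$, we obtain
$$\sum_{l\in I'}a_l'\eta_l'=a_k\eta_k,\qquad\sum_{l\in I'}a_l'=a_k.\tag{6.6}$$
At $s=1$, (6.5) is now an equality in Jensen's inequality for a strictly convex function. Hence $\eta_l'=\eta_k$ for all $l\in I'$.

We have shown that every edge of every $W_l'$ is an edge of some $W_k$, and that one linear form is maximal on both simplices exactly along that edge.

**Step 5: the simplices.** Fix $l$. By G2, the three sides of any triangular face of $W_l'$ come from the same lag of $\theta$. Any two edges of $W_l'$ are linked by a chain of triangular faces. Hence all of them are edges of a single $W_k$, with $k=k(l)$.

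The $d-1$ edges issued from one vertex of $W_l'$ have the form $w_{k,i}-w_{k,j}$, and so do their pairwise differences. By affine independence, any two of the corresponding pairs $(i,j)$ agree in exactly one entry. This forces all the pairs to share their first entry, or all to share their second. Both simplices being centred, $W_l'=\pm W_k$. With the minus sign, the linear form of Step 4 would be both maximal and minimal on $W_k$ exactly along one edge. This is impossible because $W_k$ has a third vertex. Thus $W_l'=W_{k(l)}$.

Now apply Step 4 to an edge of a given $W_k$. Then $I=\{k\}$ and $I'=\{l:k(l)=k\}$, so the map $l\mapsto k(l)$ is onto. It is injective if $p=p'<\infty$, and also if $\theta'$ satisfies G1. Let $\tau$ be its inverse. By (6.6), $a'_{\tau(k)}=a_k$. Since $W'_{\tau(k)}=W_k$, there is a permutation $\sigma_k$ such that $A'_{\tau(k)}\bar h_1=A_k\bar h_1\circ\sigma_k$. Together with Step 1 and (3.1), this gives $\theta'=\theta^{\tau,\sigma}$. ∎

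### 6.4 Proof of Theorem 3.3

The first lemma follows from a standard transfer operator argument.

**Lemma 6.2.** *The stationary expectation of a polynomial in finitely many of the $Y_t$ is real analytic on each $\Theta_p$, $p<\infty$, and on the parameter space of (2.1).*

*Proof.* For a continuous function $g$ on $\Omega$, let $\operatorname{var}_mg$ be the supremum of $|g(x)-g(\tilde x)|$ over pasts with the same first $m$ terms. For $\delta\in(0,1)$, put $[g]=\sup_{m\ge0}\delta^{-m}\operatorname{var}_mg$. We work in the Banach space with norm $\|g\|_\infty+[g]$.

Fix a real parameter. We can choose $\delta$ and a complex neighbourhood of this parameter on which $[\alpha_\theta]$ is bounded and $\alpha_\theta$ takes values in a compact convex subset of $\{\min_i\operatorname{Re}\alpha_i>0\}$. The map $\alpha\mapsto f_\alpha\in L^1$ is holomorphic, hence Lipschitz on that subset. The operators
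$$P_\theta g(x)=\int g(y,x_1,x_2,\dots)\,f_{\alpha_\theta(x)}(y)\,dy$$
are therefore uniformly bounded. Each $P_\theta g(x)$ is holomorphic in the parameter, so by Cauchy's formula $P_\theta$ is holomorphic in operator norm.

At a real parameter, $P=P_\theta$ does not increase $\operatorname{var}_0$, and
$$\operatorname{var}_m(Pg)\le\operatorname{var}_{m+1}g+c_1\delta^m\operatorname{var}_0g.$$
By iteration, $[P^ng]\le\delta^n[g]+c_2\operatorname{var}_0g$. Approximating $g$ by functions of finitely many coordinates and using the uniform convergence recalled in Section 2.1, we also get $\operatorname{var}_0(P^ng)\le\varepsilon_n[g]$ with $\varepsilon_n\to0$. Hence
$$[P^{2n}g]\le\big(\delta^n(1+c_2)+c_2\varepsilon_n\big)[g].$$
So $P$ has spectral radius less than one modulo constants. The eigenvalue $1$ is simple and isolated, and its spectral projection is the stationary expectation. This projection depends analytically on the parameter (Kato, 1976, Chapter VII, §1). ∎

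Laws on $\bar{\mathcal S}$ are determined by their moments. Thus, on a connected open parameter set, two analytic families of such laws coincide either everywhere or only on a null set.

**Lemma 6.3.** *Let $p<\infty$, let $\tau:\{1,\dots,p\}\to\mathbb N^*$ be an injective map taking the value $1$, and suppose that $(\tau,\sigma)$ is not the identity. Then $\pi_{\theta^{\tau,\sigma}}\ne\pi_\theta$ for almost every $\theta\in\Theta_p$.*

*Proof.* The map $\theta\mapsto\theta^{\tau,\sigma}$ is linear. If the conclusion fails, Lemma 6.2 shows that the two laws coincide for all $\theta\in\Theta_p$.

A model whose only nonzero lag is $j$ consists of $j$ interlaced independent copies of the one-lag model with the same coefficients. Its marginal law does not depend on $j$. Take $\theta$ with only the lag $k$ nonzero, with $A_k$ small and invertible, and with $A_0$ such that the mean abundances are distinct. Theorem 3.1 gives $\sigma_k=\mathrm{id}$.

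Next let $2\le k\le p$. Take $A_1=sI$, $A_k=tI$, and all other coefficients equal to zero. Both mixing laws are carried by the level $1$, so they are equal by Lemma 2.1. Writing $X=h_1(Y)$, the vectors
$$sX_{-1}+tX_{-k}\qquad\text{and}\qquad sX'_{-\tau(1)}+tX'_{-\tau(k)}$$
have the same law. Since the marginal laws also agree, for $st\ne0$ we get
$$\operatorname{tr}\operatorname{Cov}(X_{-1},X_{-k})=\operatorname{tr}\operatorname{Cov}(X'_{-\tau(1)},X'_{-\tau(k)}).\tag{6.7}$$
By continuity, this also holds at $t=0$.

Let $\gamma_s(m)$ be the trace of the lag $m$ autocovariance of $X$ when $t=0$. The left side of (6.7) is then $\gamma_s(k-1)$. The right side is $\gamma_s(m)$ if $|\tau(k)-\tau(1)|=m\tau(1)$ for an integer $m$, and is zero otherwise.

At $s=0$, the one-lag transition operator $P_s$ maps every function to a constant. On bounded functions modulo constants, we thus have $P_s=s\dot P+O(s^2)$ and $P_s^m=s^m\dot P^m+O(s^{m+1})$. Differentiating the conditional mean gives $\dot Ph_1=Jh_1$, where $J=d^{-1}I-d^{-2}\mathbf 1\mathbf 1^\top$ is positive definite of size $d-1$. At $s=0$, the covariance matrix of $X_0$ is $J/2$. Therefore
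$$\gamma_s(m)\sim\tfrac12\operatorname{tr}(J^{m+1})\,s^m\qquad(s\to0).$$
So (6.7) forces $|\tau(k)-\tau(1)|=(k-1)\tau(1)$, that is, $\tau(k)=k\tau(1)$. Since $\tau$ takes the value $1$, it is the identity. This is a contradiction. ∎

**Proof of point 1.** After clearing denominators, each failure of G1 or G2 is a nontrivial polynomial condition on $\theta$. For G1 this uses $d-1\ge2$. For G2, note that among three edges not all attached to the same lag, some lag occurs exactly once. So G1–G2 hold almost everywhere. By Theorem 3.2, any competitor is then one of finitely many relabellings, and Lemma 6.3 applies.

**Proof of point 2.** For the same reasons, the set $\mathcal G$ of parameters in $\Theta_\infty^+$ satisfying G1–G2 is residual in $\mathcal C$. For integers $R,m\ge1$, let $N_{R,m}$ be the set of $\theta\in\Theta_\infty^+$ having a relabelling $\theta'=\theta^{\tau,\sigma}$ such that
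$$\pi_{\theta'}=\pi_\theta,\qquad\|\theta'\|\le R,\qquad\tau^{-1}(1)\le m,$$
and $(\tau(k),\sigma_k)\ne(k,\mathrm{id})$ for some $k\le m$. By Theorem 3.2, the map $\theta\mapsto\pi_\theta$ is injective on $\mathcal G\setminus\bigcup_{R,m}N_{R,m}$. It suffices to show that each $N_{R,m}$ is nowhere dense.

Consider the parameters $\theta\in\Theta_p^+$, with $m\le p<\infty$, that avoid the countably many exceptional sets of Lemma 6.3. They are dense in $\mathcal C$. Suppose that one of them is the limit of a sequence $\theta_n\in N_{R,m}$, with relabellings $\theta_n'$ given by $(\tau_n,\sigma_n)$.

For $k\le p$, we have $\tau_n(k)a_{n,k}\le R$ and $a_{n,k}\to a_k>0$. Along a subsequence, the restriction of $(\tau_n,\sigma_n)$ to the first $p$ lags is therefore a fixed pair $(\tau,\sigma)$. This pair satisfies the assumptions of Lemma 6.3. Moreover, $\zeta_{\theta_n}\to\zeta_\theta$ and $\zeta_{\theta_n'}\to\zeta_{\theta^{\tau,\sigma}}$ uniformly on $\Omega$.

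Such uniform convergence implies weak convergence of the stationary laws. Indeed, the transition operators preserve continuous functions on the compact space $\Omega$ and converge uniformly on each of them. Every limit point of the stationary laws is thus invariant for the limiting operator, and uniqueness identifies it. We obtain $\pi_{\theta^{\tau,\sigma}}=\pi_\theta$, contrary to the choice of $\theta$. So the closure of $N_{R,m}$ misses a dense set.

**Proof of point 3.** Here $W_k=T^{k-1}W_1$ with $T=B/b$. For almost every parameter, $A$ and $B$ are invertible and the following three properties hold.

- *G1.* For edges $r,\tilde r$ of $W_1$ and $m\ge1$, parallelism of $B^mr$ and $\tilde r$ is a polynomial condition on $B$. It is nontrivial because $B^m$ covers a neighbourhood of $I$.
- *G2.* A sum of three edges not all attached to the same lag is a nonzero vector polynomial in $1/b$.
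- *The identity is the only linear map preserving both $W_1$ and $W_2$.* Such a map $S$ satisfies $ST=T\tilde S$, where $S$ and $\tilde S$ are among the $d!$ linear symmetries of $W_1$. This linear condition holds for all $T$ only if $S=\tilde S$ is scalar. In that case $S=I$, since $-W_1\ne W_1$.

Take two such parameters with the same marginal law. By Theorem 3.2, each is a relabelling of the other. The sequences $(a_k)_{k\ge1}$ and $(a_k')_{k\ge1}$ are strictly decreasing, so $\tau=\mathrm{id}$. Hence $a'=a$, $b'=b$, and $W_k'=W_k$ for all $k$. The map $T^{-1}T'$ then preserves $W_1$ and $W_2$, so $B'=B$. Using $\zeta^*_{\theta'}=\zeta^*_\theta$, we also get $c'=c$ and
$$C'+A'h_1=C+Ah_1\circ\sigma$$
for a single permutation $\sigma$.

This transformation of the parameters is linear and preserves the connected open set $\{\rho(B)<1,\ |b|<1\}$. If $\sigma\ne\mathrm{id}$, Theorem 3.1 shows that it changes the marginal law at some point with $B=0$ and $b=0$. By Lemma 6.2, it does so almost everywhere. ∎

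### 6.5 Proof of Theorem 4.1

**Regularity.** Let $\theta$ range over a compact convex subset of $\Theta_1$ containing the set of optimization, and put $\Delta(y)=1+\sum_i|\log y_i|$. There are constants $c_1,\delta>0$ such that, for all the Dirichlet parameters $\alpha$ involved,
$$|\log f_\alpha|+|\nabla_\alpha\log f_\alpha|\le c_1\Delta,\qquad f_\alpha(y)\le c_1\prod_iy_i^{\delta-1}.\tag{6.8}$$
The first bound gives a uniform Doeblin condition. The transition operator on densities thus contracts integrable functions of integral zero by a factor $1-\varepsilon$. As in Lemma 6.2, $\theta\mapsto\pi_\theta\in L^1$ is analytic, and so is
$$\theta\mapsto\pi_\theta(y)=\int f_{\alpha_\theta(x)}(y)\,\pi_\theta(dx)$$
for each $y$.

Differentiate this identity in a unit direction $\dot\theta$. The score $s=\partial_{\dot\theta}\log\pi_\theta$ is centred and satisfies $s=s_0+P^*s$, where
$$s_0(y)=\mathbb E\big[\partial_{\dot\theta}\log f_{\alpha_\theta(Y_{-1})}(Y_0)\mid Y_0=y\big],\qquad P^*g(y)=\mathbb E[g(Y_{-1})\mid Y_0=y].$$
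By (6.8), $|s_0|\le c_2\Delta$. The operator $g\mapsto P^{*n}g-\int g\,d\pi_\theta$ has norm at most $2(1-\varepsilon)^n$ on $L^1(\pi_\theta)$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^q(\pi_\theta)$ is at most $2(1-\varepsilon)^{n/q}$. Hence $s=\sum_nP^{*n}s_0$ is bounded in $L^q(\pi_\theta)$, uniformly in $\theta$, for each finite $q$.

Given $Y_0=y$, the density of $Y_{-1}$ with respect to $\pi_\theta$ is at most $e^{2c_1\Delta(y)}$. Jensen's inequality then gives
$$|s(y)|\le c_2\Delta(y)+c(q)\,e^{2c_1\Delta(y)/q}.$$
For large $q$, this bound is square integrable against the envelope in (6.8). So $\mathcal I$ is finite and continuous, and $\log\pi_\theta$ is Lipschitz in $\theta$ with a square integrable constant.

**Positivity of the information.** Let $\theta=\theta_0$, and suppose that $s=0$ for some direction $\dot\theta=(\dot A_0,\dot A_1,\dot a_0,\dot a_1)$. Then $s_0=0$. Define the Schwartz distribution
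$$V(g)=\int\big\langle\zeta_{\dot\theta}(x),\nabla g(\zeta_\theta(x))\big\rangle\,\pi_\theta(dx).$$
The equation $s_0=0$ says that $g\mapsto V\big((g/D)\circ\Psi\big)$, whose support lies in $K_\theta$, satisfies the assumption of Lemma 2.1. Let $\xi$ be the affine vector field with $\sum_i\xi_i=0$ and
$$\dot A_0+\dot A_1h_1(x)=A_1h_1(\xi(x)).$$

Suppose first that $\theta$ is curved. By Lemma 2.1 and point 2 of Lemma 6.1, $V$ vanishes near some point of $\zeta_\theta(\mathcal S)$. Let $x(\mu)$ be the inverse of $x\mapsto A_0+A_1h_1(x)$, and put $G(\mu,\ell)=\ell-a_0-a_1h_2(x(\mu))$. This function vanishes on $\zeta_\theta(\mathcal S)$. Testing $V$ against $\chi G$, for smooth $\chi$ supported near that point, shows that
$$\dot a_0+\sum_i\big(a_1\xi_i(x)-\dot a_1x_i\big)\log x_i=0$$
on an open subset of $\mathcal S$. Analytic continuation around the hyperplane $x_i=0$, as in Section 6.1, gives $a_1\xi_i(x)=\dot a_1x_i$ for each $i$. Summing over $i$ gives $\dot a_1=0$. Hence $\xi=0$ and $\dot a_0=0$.

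Suppose next that $\theta$ is flat. Then $K_\theta$ lies in one level, so $V=0$. Testing against $(\ell-a_0)\chi(\mu)$ gives $\dot a_0+\dot a_1h_2=0$, so $\dot a_0=\dot a_1=0$. Testing against functions of $\mu$ gives $\int\langle\xi,\nabla\chi\rangle\,d\pi_\theta=0$ for every smooth $\chi$ on the hyperplane containing $\mathcal S$. Thus the flow of $\xi$ preserves $\pi_\theta$, and hence its support $\bar{\mathcal S}$. A continuous one-parameter group of affine maps preserving a simplex fixes its vertices, so $\xi=0$.

In both cases $\dot\theta=0$. Hence $\mathcal I(\theta_0)$ is positive definite.

**Asymptotic normality.** If no nontrivial permutation preserves $\pi_{\theta_0}$, Theorem 3.1 shows that $\theta_0$ is the unique maximizer of $\theta\mapsto\int\log\pi_\theta\,d\pi_{\theta_0}$. The Lipschitz bound gives a uniform law of large numbers on the compact set of optimization, so $\hat\theta_N$ is consistent.

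The densities are positive and smooth in $\theta$, and $\mathcal I$ is continuous, so the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). By Theorem 5.39 of the same reference, a consistent maximum likelihood estimator in such a model is asymptotically normal with covariance $\mathcal I(\theta_0)^{-1}$, provided that the information is nonsingular and the log-density has a square integrable Lipschitz constant. Both conditions were verified above. ∎
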